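# The Limits of Vertex Ranking in Maximal Clique Enumeration with Greedy Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a vertex ranking can reduce the work of ParTTT and ParMCE, the parallel maximal clique algorithms of Das, Sanei-Mehri and Tirthapura. Both use the greedy pivot rule of Tomita, Tanaka and Takahashi. We count recursive calls on graphs with $n$ vertices and $\mu$ maximal cliques, and do not charge for computing rankings. Up to factors polylogarithmic in $n$ in the exponent, the worst-case number of calls is: (1) $2^{\mu^{1/2}}$ for ParTTT, for its sequential counterpart, and for ParMCE with the degree, triangle-count or core-number ranking; (2) $2^{\mu^{1/3}}$ for ParMCE when each vertex is ranked by the number of maximal cliques containing it, and no ranking does better; and (3) for every fixed $r$, $2^{\mu^{1/(r+2)}}$ for the best search that mixes greedy pivoting with $r$ adaptively chosen rankings along each branch. The lower bounds are unconditional.

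## I. Introduction

We study the work that backtracking algorithms for Maximal Clique Enumeration (MCE) spend relative to the number $\mu$ of cliques they output. The standard algorithm of this kind is TTT, due to Tomita et al. [2]. It runs in time $O(3^{n/3})$ on $n$ vertices, which is optimal because some graphs have that many maximal cliques [4]. This guarantee says little about the graphs on which MCE is feasible, where $\mu$ is far smaller.

Das, Sanei-Mehri and Tirthapura [1] gave two shared-memory parallel versions of TTT. The first, ParTTT, makes the same recursive calls as TTT. The second, ParMCE, ranks the vertices, assigns each maximal clique to its lowest-ranked vertex, and runs ParTTT on each vertex's subproblem. Following PECO [5], they would like vertices that lie in many maximal cliques to be ranked high. These counts are expensive to obtain, so they rank by degree, triangle count or core number instead.

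The ranking affects the total work as well as the load balance, and it is the main free choice in this design. We ask how much is lost by replacing the counts with estimates, whether some other ranking beats the counts, and what is gained by ranking again inside the subproblems.

### A. Our Contributions

We answer these questions in the worst case, keeping the pivot rule of [1], [2] and treating rankings as free. Table I lists the results.

| Algorithm | Logarithm of the number of calls |
|---|---|
| TTT and ParTTT | $\tilde\Theta(\mu^{1/2})$ |
| ParMCE, ranking by degree, triangle count or core number | $\tilde\Theta(\mu^{1/2})$ |
| ParMCE, best ranking | $\tilde\Theta(\mu^{1/3})$ |
| Greedy pivoting with the best $r$ rankings per branch, $r$ fixed | $\tilde\Theta(\mu^{1/(r+2)})$ |

**Table I. Worst-case bounds. The notation $\tilde\Theta$ hides powers of $\log n$.**

**Upper Bound for Greedy Pivoting:** We show that ParTTT makes $2^{O(\sqrt\mu\log^2 n)}$ calls on every graph. We know of no earlier bound for TTT that is subexponential in $\mu$ when the clique size is unrestricted.

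**An Optimal Ranking:** For fixed $r$, ranking by clique counts at the first $r$ levels of the recursion reduces this to $2^{O(\mu^{1/(r+2)}\log^2 n)}$ (Theorem 1). The case $r=1$ is ParMCE.

**Lower Bound for All Rankings:** For fixed $r$, we construct graphs of size polynomial in $\mu$ on which $r$ rankings leave $2^{\Omega(\mu^{1/(r+2)}/\log\mu)}$ calls (Theorem 2). Each ranking may be chosen with full knowledge of the graph and of the current subproblem. It may be reused at any number of levels and interleaved freely with pivoting. The three rankings implemented in [1] do not improve the exponent $1/2$ (Corollary 2).

**Roadmap.** Section II reviews earlier work and Section III defines the model. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. Related Work

**Output-Sensitive MCE:** Tsukiyama et al. [9] list maximal cliques with polynomial delay, by a method different from the backtracking of Bron and Kerbosch [3] on which TTT is built. Our lower bounds therefore concern a family of algorithms rather than the problem. Conte and Tomita [7] showed that TTT can have exponential delay, and that its total time is output-polynomial when the clique number is logarithmic.

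The closest work is by Kobayashi and Kurita [6]. They give graphs with $O(n^{3/2})$ maximal cliques on which TTT makes $2^{\Omega(\sqrt n)}$ calls, which is $2^{\Omega(\mu^{1/3})}$. They extend this to the degeneracy ordering of Eppstein et al. [8]. They do not treat arbitrary rankings or give upper bounds. We borrow two of their ideas. One is to steer the pivot rule toward decoy vertices by giving all other vertices many non-neighbors. The other is the padding used in Corollary 2.

**Rankings in Parallel MCE:** Svendsen et al. [5] used rankings to balance distributed MCE, and Das et al. [1] brought them to shared memory. Besta et al. [10] use an approximate degeneracy ordering that can be computed in parallel. The work bounds in [1], [8], [10] depend on the size and degeneracy of the graph, not on $\mu$.

**Techniques:** Our upper bounds use the product theorem of Chung, Graham, Frankl and Shearer [11]. Separating rare from frequent elements is an idea familiar from Fredman and Khachiyan [12]. Our use of expansion in an adversary argument is in the spirit of lower bounds for satisfiability solvers, such as [13].

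## III. Preliminaries

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and $\mu$ maximal cliques. Let $\Gamma(v)$ be the set of neighbors of $v$. For a clique $K$, let $\Gamma(K)$ be its set of common neighbors, with $\Gamma(\emptyset)=V$, and let $\mu(K)$ be the number of maximal cliques containing $K$. We write $K+v$ for $K\cup\{v\}$ and $[q]$ for $\{1,\dots,q\}$. Logarithms are in base 2.

**Calls:** A *call* is a triple $(K,P,X)$, where $K$ is a clique and $P,X$ partition $\Gamma(K)$. The sets $P$ and $X$ are called `cand` and `fini` in [1]. The root call is $(\emptyset,V,\emptyset)$. A call branches on a *list* $v_1,\dots,v_\kappa$ of distinct vertices of $P$. With $S_i=\{v_1,\dots,v_{i-1}\}$, its $i$th child is
$$\bigl(K+v_i,\ (P\setminus S_i)\cap\Gamma(v_i),\ (X\cup S_i)\cap\Gamma(v_i)\bigr).$$
The step to this child *takes* $v_i$ and *skips* $S_i$. Thus $X$ always consists of the vertices of $\Gamma(K)$ that were skipped on the path from the root. A skipped vertex is never taken later on that path. Hence distinct calls have distinct cliques $K$, and there are at most $2^n$ calls.

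The *cost* of $u\in P\cup X$ is $|P\setminus\Gamma(u)|$. A call is *dead* if some vertex of $X$ has cost $0$, and *live* otherwise. Dead calls and calls with $P=\emptyset$ have no children. Every other call makes one of two kinds of step.

- A *pivot step* chooses a pivot $u\in P\cup X$ of minimum cost and lists $P\setminus\Gamma(u)$. Both the tie-breaking and the order of the list are arbitrary, and may vary between calls.
- A *ranking step* chooses a total order on $V$ and lists all of $P$ in increasing order.

**Ranked Searches:** A ranking step is *new* unless it uses the same total order as the previous ranking step on the path from the root. An *$r$-ranked search* is a recursion tree with at most $r$ new ranking steps on every path from the root. TTT and ParTTT are $0$-ranked. ParMCE makes a ranking step at the root and pivot steps elsewhere, so it is $1$-ranked.

**Cost Model:** We count calls. Apart from the computation of rankings, a call needs between $\Omega(1)$ and $O(n^2)$ work, so our bounds also apply to total work.

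## IV. Upper Bounds

We first bound certain sets of calls in an arbitrary search. We then apply this bound to ParTTT and to ParMCE.

### A. Counting Calls

Let $a$ be a positive integer. A set $W\subseteq V$ is *$a$-coverable* if there are cliques $B_1,\dots,B_\nu$, with $\nu\ge1$, such that each vertex of $W$ lies in at least $\nu/a$ of them. A union of at most $a$ cliques is $a$-coverable, and so is any subset of an $a$-coverable set.

We use the following product theorem [11]. Suppose each element of a finite set $W$ lies in at least $k\ge1$ of the sets $B_1,\dots,B_\nu$. Then every family $\mathcal F$ of subsets of $W$ satisfies
$$|\mathcal F|^k\le\prod_{i=1}^{\nu}\bigl|\{S\cap B_i:S\in\mathcal F\}\bigr|.$$

**Lemma 1.** *Let $W$ be $a$-coverable. For a clique $K$, let $\sigma(K)=\{w\in W: K+w\text{ is a clique}\}$. Then $\sigma$ takes at most $\mu^a$ values.*

*Proof.* Let $B$ be one of the $\nu$ covering cliques. The set $K\cup(\sigma(K)\cap B)$ is a clique, so it lies in a maximal clique $Q$. Since $Q\supseteq K$, we have $Q\cap W\subseteq\sigma(K)$. Therefore $\sigma(K)\cap B=Q\cap W\cap B$, which takes at most $\mu$ values. The product theorem with $k=\lceil\nu/a\rceil$ bounds the number of values of $\sigma$ by $\mu^{\nu/k}\le\mu^a$. ∎

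**Lemma 2.** *Let $W$ be $a$-coverable and let $\mathcal Z$ be a set of calls of a search. Suppose that for any two calls $(K_1,P_1,X_1)$ and $(K_2,P_2,X_2)$ in $\mathcal Z$, every vertex of $K_1\cap X_2$ has a non-neighbor in $P_2\cap W$. Then $|\mathcal Z|\le(n+1)\mu^{a+1}$.*

*Proof.* Give each call in $\mathcal Z$ the triple $(|K|,\sigma(K),Q)$, where $Q$ is some maximal clique containing $K$. By Lemma 1, it suffices to show that these triples are distinct.

Suppose two calls share a triple. They have the same depth, so neither is an ancestor of the other. Where their paths separate, one path takes a vertex $v$ that the other skips. Say $v\in K_1\setminus K_2$. Since $K_2+v\subseteq Q$, we have $v\in\Gamma(K_2)$, and hence $v\in X_2$. By assumption, $v$ has a non-neighbor $w\in P_2\cap W$. Then $w\in\sigma(K_2)\setminus\sigma(K_1)$, a cont\-radiction. ∎

### B. Algorithm ParTTT

Define the *level* of a call $(K,P,X)$ as the least integer $\ell\ge0$ such that $P=W\cup E$ with $W$ $a$-coverable and $|E|<2^\ell$. The level is at most $\log n+1$, and it never increases along a path. Let
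$$R=\bigl((n+1)^2\mu\bigr)^{a+2}.$$

We bound the calls of each level by separating two cases. Calls with an expensive pivot are few by Lemma 2. A cheap pivot lies in many maximal cliques, so a path cannot often branch away from one.

**Lemma 3.** *Let $y_0=(K_0,P_0,X_0)$ be a call.*

1. *If $y_0$ has level $0$, its subtree has at most $R$ calls, whichever steps are made.*
2. *If $y_0$ has level $\ell$, $\mu(K_0)\le a^2$, and its subtree makes only pivot steps, then the subtree has at most $R^{\ell+1}$ calls.*

*Proof.* For (1), take $W=P_0$. In a live call, every vertex of $X$ has a non-neighbor in $P\subseteq W$, so Lemma 2 applies to the live calls of the subtree. Every call other than $y_0$ has a live parent. The total is thus at most $1+n(n+1)\mu^{a+1}\le R$.

We prove (2) by induction on $\ell$, with (1) as the base case. Let $\ell\ge1$ and write $P_0=W\cup E$ as in the definition of level. Let $\mathcal S$ be the set of calls of level $\ell$ in the subtree. A call in $\mathcal S$ is *wide* if all its costs are at least $2^{\ell-1}$, and *narrow* otherwise.

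*Wide calls.* Let $(K_1,P_1,X_1)$ and $(K_2,P_2,X_2)$ be wide, and let $v\in K_1\cap X_2$. The first call has level $\ell$, so $|P_1\cap E|\ge2^{\ell-1}$. Since $v$ is adjacent to all of $P_1$, we get $|E\setminus\Gamma(v)|<2^{\ell-1}$. In the second call $v$ has cost at least $2^{\ell-1}$, so it has a non-neighbor in $P_2\setminus E\subseteq W$. By Lemma 2, there are at most $(n+1)\mu^{a+1}$ wide calls.

*Narrow calls.* Let $(K,P,X)$ be narrow, with pivot $u$, so that $|P\setminus\Gamma(u)|<2^{\ell-1}$. The maximal cliques containing $K+u$ cover $P\cap\Gamma(u)$. If there were at most $a$ of them, the call would have level less than $\ell$. Hence $\mu(K+u)>a$. Every listed vertex $v\ne u$ is non-adjacent to $u$, so
$$\mu(K+v)\le\mu(K)-\mu(K+u)<\mu(K)-a.$$
Since $\mu(K_0)\le a^2$, a path from $y_0$ takes a vertex other than the pivot at fewer than $a$ narrow calls.

*Counting $\mathcal S$.* For $y\in\mathcal S$, let $y'$ be its lowest wide proper ancestor in $\mathcal S$, or $y_0$ if there is none. On the path from $y'$ to $y$, every step except possibly the first leaves a narrow call. So at most $a$ steps of this path take a vertex other than the pivot. The call $y$ is determined by $y'$, the length of the path, and the positions and vertices of those steps. Therefore
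$$|\mathcal S|\le\bigl(1+(n+1)\mu^{a+1}\bigr)(n+1)(n^2+1)^a\le\frac{R}{n+1}.$$

Every other call in the subtree descends from a lower-level child of a call in $\mathcal S$. By induction, the total is at most $|\mathcal S|(1+nR^\ell)\le R^{\ell+1}$. ∎

**Corollary 1.** *TTT, ParTTT, and ParMCE with any ranking make $2^{O(\sqrt\mu\log^2n)}$ calls.*

*Proof.* If $\mu>n^2$, use the bound $2^n$. Otherwise let $a=\lceil\sqrt\mu\,\rceil$, so that $\log R=O(a\log n)$. Apply Lemma 3(2) to the root or, for ParMCE, to each of its children. ∎

### C. Algorithm ParMCE

Let $\mathrm{ParMCE}_r$ be the following $r$-ranked search. A call with $|K|<r$ makes a ranking step, listing the vertices $v\in P$ by increasing $\mu(K+v)$. Deeper calls make pivot steps. For $r=1$, this is ParMCE with the ranking by clique counts.

**Theorem 1.** *For every fixed $r\ge0$, $\mathrm{ParMCE}_r$ makes $2^{O(\mu^{1/(r+2)}\log^2n)}$ calls.*

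*Proof.* If $\mu>n^{r+2}$, use the bound $2^n$. Otherwise let $a=\lceil\mu^{1/(r+2)}\rceil$, so that $\log R=O(a\log n)$. Consider a call $y$ at depth $r$ and the $r$ steps leading to it.

Suppose one of these steps leaves a call with clique $K$ and takes a vertex $v$ with $\mu(K+v)\ge\mu(K)/a$. Every vertex listed after $v$ also lies in at least a $1/a$ fraction of the maximal cliques containing $K$. These vertices form an $a$-coverable set. So $y$ has level $0$, and Lemma 3(1) applies.

Otherwise, each of the $r$ steps divides $\mu(K)$ by more than $a$. The clique of $y$ then lies in at most $\mu/a^r\le a^2$ maximal cliques, and Lemma 3(2) applies.

There are at most $(n+1)^r$ calls of depth at most $r$. The total is therefore at most $(n+1)^rR^{\log n+2}$. ∎

## V. Lower Bounds

We now show that the exponent $1/(r+2)$ cannot be improved. The hard graph consists of several *sides*, each a disjoint union of large cliques, together with a small set of decoys. While some side is disjoint from $K$, it supplies enough non-neighbors to force the pivot onto a decoy. A ranking can try to discard such a side by listing it early. We respond by entering that side, and each new ranking makes us enter at most one.

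### A. Construction

Fix integers $r\ge0$ and $t\ge5$. Let
$$q=2^{22}(r+1)t,\qquad D=\lceil\log(4q^2)\rceil,\qquad J=[D]\times[q].$$
We call the elements of $J$ *marks*. The next lemma is a standard random construction of an expander.

**Lemma 4.** *There are $D$-element sets $L(p,x)\subseteq J$ for $p,x\in[q]$, called labels, such that:*

*(a) for each $p$, the labels $L(p,1),\dots,L(p,q)$ are pairwise disjoint;*

*(b) for $k\le q/2^{21}$, the labels of any $k$ distinct pairs $(p,x)$ together contain at least $0.9Dk$ marks.*

*Proof.* Choose independent uniformly random permutations $\pi_{p,d}$ of $[q]$, and set $L(p,x)=\{(d,\pi_{p,d}(x)):d\in[D]\}$. Then (a) holds.

Fix $k$ pairs and reveal their $Dk$ marks one at a time. Each mark is uniform among at least $q/2$ values with the same first coordinate. It therefore repeats an earlier mark with conditional probability at most $2k/q\le2^{-20}$. The probability of more than $0.1Dk$ repeats is at most $2^{Dk}\cdot2^{-2Dk}$. So (b) fails with probability at most
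$$\sum_{k\ge1}\bigl(q^22^{-D}\bigr)^k\le\tfrac13. \qquad ∎$$

By (b) with $k=2$, two labels share at most $0.2D$ marks.

**Vertices:** Choose disjoint sets $C_0,\dots,C_{r+1}\subseteq[q]$ of size $t$, whose elements we call *columns*. The graph $G_{r,t}$ has *sides* $0,\dots,r+1$, which are divided into *blocks*. Side $0$ has a single block, with index $*\notin J$. Each other side has one block for every index $i\in J$.

Block $i$ of side $s$ consists of the vertices $(i,p,x)$ with $p\in C_s$ and $x\in[q]$. Such a vertex has index $i$, column $p$ and label $L(p,x)$. The $q$ vertices with a given index and column form a *class*, so a block has $t$ classes. There is also one *decoy* $u_p$ for each column $p$. Decoys belong to no side.

**Edges:** Two distinct vertices are adjacent unless one of the following holds.

- (N1) They lie in different blocks of the same side.
- (N2) They lie in different sides, and the index of one belongs to the label of the other.
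- (N3) Both are decoys, or one is $u_p$ and the other has column $p$.

**Lemma 5.** *$G_{r,t}$ has at most $Dq^3$ vertices and at most $(Dq+1)^{r+2}$ maximal cliques.*

*Proof.* There are $(r+2)t\le q/2$ columns. Each has at most $Dq$ classes and one decoy, which gives the first bound.

By (N1) and (N3), a clique meets at most one block in each of the sides $1,\dots,r+1$ and contains at most one decoy. This gives at most $(Dq+1)^{r+1}(q+1)$ patterns.

Suppose two cliques have the same pattern. A violation of (N2) or (N3) in their union would involve a vertex of one clique and a block or decoy of the common pattern, since $*$ lies in no label. That violation would already occur within the one clique. So the union is a clique, and each pattern belongs to at most one maximal clique. ∎

### B. Searches with Arbitrary Rankings

**Theorem 2.** *Every $r$-ranked search on $G_{r,t}$ makes at least $2^t$ calls. Consequently, for fixed $r$ and all large $m$, there is a graph with at most $m$ maximal cliques and at most $m^{3/(r+2)}$ vertices on which every $r$-ranked search makes $2^{\Omega(m^{1/(r+2)}/\log m)}$ calls.*

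*Proof.* The second statement follows from the first and Lemma 5, by taking the largest $t$ with $Dq+1\le m^{1/(r+2)}$. For the first, we describe a walk of $t$ steps from the root that has two choices at every step. The walk never takes a decoy.

At a call $(K,P,X)$ on the walk, let $Y$ be the union of the labels of the vertices in $K$. We use the following terms.

- A side is *closed* if it is side $0$ or meets $K$, and *open* otherwise.
- A column is *used* if some vertex of $K$ has that column.
- A block is *available* if it is the block of side $0$, if it meets $K$, or if it lies in an open side and its index is outside $Y$.
- A label is *exposed* if it belongs to no vertex of $K$ and has more than $D/2$ marks in $Y$.

The walk also keeps a set $F$ of reserved marks, initially empty. A vertex of a side is *safe* if its label is disjoint from $F$. The rules are as follows.

1. At a pivot step, the pivot will be a decoy $u_p$ whose column belongs to a closed side. Take either of two safe vertices of $P$ with column $p$.
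2. At a new ranking step, scan the list until some class has appeared $3t$ times. These $3t$ vertices form the *window*, which is kept until the next new ranking step.
3. At every ranking step, take the first or the second safe window vertex in the list.
4. After each step, for every newly exposed label, add one of its marks outside $Y$ to $F$.

Suppose the walk has followed these rules for fewer than $t$ steps and has reached $(K,P,X)$. We show that it can continue. Only a new ranking step can close a side, and it closes at most one. So at least one side is open, and the vertices of $K$ have at most $r$ distinct indices in $J$.

*Claim 1. Rule 4 can be applied after each of the first $t$ steps, and $|F|<t$. Every label that belongs to no vertex of $K$ has a mark outside $Y$.*

A newly exposed label had at most $D/2$ marks in $Y$ before the step, and it gains at most $0.2D$. So it has a mark to reserve. Only safe vertices are taken, so $F\cap Y=\emptyset$ throughout. Hence an exposed label stays exposed and keeps a mark outside $Y$. An unexposed label that belongs to no vertex of $K$ has such a mark by definition.

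The vertices of $K$ have distinct labels, since two vertices with the same label lie in different blocks of one side. Suppose $t$ labels were exposed. Together with the labels of $K$, they would contain at most
$$D|K|+Dt/2<0.9D(|K|+t)$$
marks, where we used $|K|\le t$. As $|K|+t\le q/2^{21}$, this contradicts Lemma 4(b). Thus $|F|<t$.

*Claim 2. In an available block, every class with an unused column has at least $q/2$ vertices in $P$.*

A vertex of an available block is non-adjacent to a vertex of $K$ only if its label contains that vertex's index. By Lemma 4(a), this excludes at most $r$ vertices of the class.

A pivot step on $u_p$ skips only decoys and vertices of column $p$, and it makes $p$ used. So no pivot step has skipped a vertex of the class. The ranking steps that share a window skip only vertices that were scanned when the window was chosen. These include at most $3t$ vertices of any class, and there are at most $r$ windows. The class has therefore lost at most $r+3rt\le q/2$ vertices.

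*Claim 3. The call is live, $P\neq\emptyset$, and Rule 1 can be applied if the call makes a pivot step.*

By Claim 2, every available block of an open side has at least $tq/2>2q$ vertices in $P$. An open side has at least $Dq-Dt\ge5$ available blocks. We compare the costs of the four kinds of vertex in $\Gamma(K)$.

- A vertex in an open side is non-adjacent to all of some other available block of that side. Its cost exceeds $2q$.
- A vertex in a closed side does not share its label with a vertex of $K$, by (N1). By Claim 1, its label has a mark $j\notin Y$. Block $j$ of an open side is then available, and is non-adjacent to the vertex by (N2). Its cost exceeds $2q$.
- A decoy whose column belongs to an open side has at least $q/2$ non-neighbors in $P$ in each available block of that side. Its cost exceeds $2q$.
- Let $u_p$ be a decoy whose column belongs to a closed side. Column $p$ is unused, since $u_p\in\Gamma(K)$. The set $P\setminus\Gamma(u_p)$ consists of decoys and of vertices from one class of an available block. Its cost lies between $q/2$ and $2q$.

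A decoy of the last kind exists, because side $0$ has $t$ columns and $|K|<t$. So all costs are positive, and every vertex of minimum cost is such a decoy. Its class has at least $q/2$ vertices in $P$. Fewer than $t$ of them are unsafe, by Claim 1 and Lemma 4(a).

*Claim 4. Rules 2 and 3 can be applied if the call makes a ranking step.*

By Claim 2, some class has at least $q/2\ge3t$ vertices in $P$, so a new window can be chosen when required.

The step that chooses a window also takes one of its vertices. From then on the window's column is used, so no pivot step lists a window vertex. The window's side is also closed, and all vertices taken before the next new ranking step lie in closed sides.

The vertices of $\Gamma(K)$ in closed sides are pairwise adjacent. Indeed, within one closed side they lie in the same block. Across closed sides, (N2) cannot occur, because each index is either $*$ or the index of a vertex of $K$ in that side.

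It follows that a window vertex leaves $P$ only when a ranking step takes or skips it. Each such step removes at most two window vertices that are safe at that time, and an unsafe vertex stays unsafe. The window lies in one class, so it has fewer than $t$ unsafe vertices. At least $3t-(t-1)-2(t-1)\ge2$ safe window vertices therefore remain in $P$.

By the four claims, the walk has two choices at each of its $t$ steps. It can thus reach at least $2^t$ distinct calls. ∎

### C. Degree, Triangle and Core Rankings

The rankings implemented in [1] can be made to place any graph, unchanged, in a single subproblem. We use the padding of [6].

**Corollary 2.** *For all large $m$, there is a graph with at most $m$ maximal cliques and $O(m^{3/2})$ vertices on which ParMCE makes $2^{\Omega(\sqrt m/\log m)}$ calls under each of the degree, triangle-count and core-number rankings.*

*Proof.* Let $G_0$ be a graph with $n_0$ vertices. Add a vertex $z$ and a clique of $n_0+1$ further vertices. Join both completely to $G_0$, but not to each other. This doubles the number of maximal cliques.

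The vertex $z$ has degree $n_0$ and core number at most $n_0$, and it lies in at most $\binom{n_0}{2}$ triangles. Every other vertex lies in a clique of size $n_0+2$, so it exceeds $z$ in all three measures. Hence $z$ is ranked first, and its call is $(\{z\},V(G_0),\emptyset)$. The subtree of this call is a $0$-ranked search on $G_0$. Now take $G_0$ from Theorem 2, with $r=0$ and $m/2$ in place of $m$. ∎

On these graphs, the ranking by clique counts needs only $2^{O(m^{1/3}\log^2m)}$ calls, by Theorem 1. This completes Table I.

### D. Comparison with Prior Work

As a function of $\mu$, Theorem 2 raises the exponent $1/3$ that [6] gives for TTT to $1/2$, and Corollary 1 shows that this is final. As a function of $n$, their bound $2^{\Omega(\sqrt n)}$ can be raised to $2^{\Omega(n)}$ while keeping $\mu$ polynomial. We modify their graph so that the first step moves the decoys into $X$. After that, three non-neighbors per vertex are enough to steer the pivot.

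**Lemma 6.** *For every $k\ge2$, there is a graph with $12k+3$ vertices and $O(k^3)$ maximal cliques on which every $0$-ranked search makes at least $2^{k-1}$ calls.*

*Proof.* The vertices are:

- a set $A=\{a_i,b_i:i\in[k]\}$;
- a set $W$, the union of disjoint triples $W_v$ for $v\in A$;
- decoy sets $U=\{u_1,\dots,u_k\}$ and $U'=\{u'_1,\dots,u'_k\}$;
- a vertex $y$ and a set $Z$ of size $2k+2$.

The non-edges are exactly the following. Each of $W$, $U$ and $U'$ is independent. Each $v\in A$ is non-adjacent to $W_v$. The vertices $u_i$ and $u'_i$ are non-adjacent to each other and to $a_i$, $b_i$ and $y$. The set $Z$ is non-adjacent to everything outside $Z+y$.

The only maximal clique meeting $Z$ is $Z+y$. Any other maximal clique is determined by its vertices outside the clique $A$. It has at most one vertex from each of $W$, $U$, $U'$ and $\{y\}$, so $\mu=O(k^3)$.

At the root, $y$ has cost $2k+1$ and every other vertex has cost at least $2k+3$. So the list is $U\cup U'\cup\{y\}$. By symmetry, assume that its last decoy is $u'_k$. Taking $u'_k$ gives $X=U\setminus\{u_k\}$ and $P=W\cup(A\setminus\{a_k,b_k\})$.

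The next $k-1$ steps preserve three properties:

- each $u_i\in X$ has $a_i,b_i\in P$;
- each $v\in A\cap\Gamma(K)$ has $W_v\subseteq P$;
- each triple that meets $\Gamma(K)$ lies in $P$.

Indeed, under these properties the decoys in $X$ have cost $2$ and all other vertices have cost at least $3$. The pivot is therefore some $u_i$, and the two children take $a_i$ and $b_i$. Either choice removes $u_i$, the taken vertex and its triple from $\Gamma(K)$, and nothing else. This yields $2^{k-1}$ calls. ∎

The padding of Corollary 2 extends this $2^{\Omega(n)}$ bound to ParMCE with each of the three implemented rankings.

## VI. Conclusion

Under greedy pivoting, the worst-case number of calls with a fixed number $r$ of rankings per branch is $2^{\tilde\Theta(\mu^{1/(r+2)})}$. The ranking by clique counts that motivates ParMCE attains the best possible exponent. Its three inexpensive substitutes have the same exponent as no ranking at all. These are worst-case statements, and they are consistent with the speedups on real networks reported in [1].

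Two questions remain. (1) Can a ranking that is much cheaper to compute than clique counts attain an exponent below $1/2$? (2) What is the correct logarithmic factor? On our graphs, the exponents in the upper and lower bounds differ by a factor $O(\log^3\mu)$.
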